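# Sharp Thresholds for the Separation of Replicates in Bayesian Nonparametric Ordination

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based ordination summarizes a table of Operational Taxonomic Unit (OTU) counts by a posterior distribution on correlations between biological samples. In the dependent Dirichlet process model of Ren, Bacallado, Favaro, Holmes and Trippa, correlation one represents identical communities and correlation minus one represents disjoint communities. We ask whether the posterior recognizes replicates drawn from one fixed community whose $i$th largest abundance is asymptotic to a multiple of $i^{-1/\beta}$, with $0<\beta<1$. The index $\beta$ is the limiting fraction of observed OTUs that are singletons. With the concentration parameter fixed, as in that model, the posterior correlation between two replicates of equal depth tends to one if and only if $\beta\le 1/2$. It is asymptotically as close as desired to minus one when $\beta$ is close enough to one, although both microbial distributions are estimated consistently. For unequal depths there is again a critical index, which tends to $1/3$ as the ratio of the depths tends to zero. For each $\beta>1/3$, any sufficiently large set of replicates fails to merge. These results hold for the infinite-dimensional prior and for its truncation to the observed OTUs. They follow from a general limit theorem, which shows that the likelihood rewards moving samples apart. A gamma prior on the concentration parameter of the infinite-dimensional model cancels this reward and makes any fixed number of replicates merge, for every $\beta<1$.

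## 1 Introduction

Sequencing studies of microbial communities produce tables of read counts, indexed by OTUs and biological samples. Ordination reduces such a table to one point per sample, and investigators read clusters and gradients from these points. A basic check on an ordination method is its treatment of replicates. If one community is sequenced twice, the two points should approach each other as the depth grows.

Ren et al. (2017) introduced a Bayesian ordination in which every microbial distribution is marginally a Dirichlet process. The dependence between samples is governed by a correlation matrix $S$, whose posterior supplies both the plot and its credible regions. They proved that the prior has full weak support, and they recovered $S$ in simulations from the prior and from close variants of it. Ren et al. (2020) studied the identifiability of $S$. These results leave open how far the method can be trusted for a fixed community with a long tail of rare OTUs.

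For a single sample, consistency of discrete nonparametric priors is well understood. The standard priors are consistent at discrete distributions, and failures occur at nonatomic ones (James, 2008; Jang et al., 2010; De Blasi et al., 2013; Zhang and Hu, 2022). Consistency for a distribution need not extend to latent structure, as Miller and Harrison (2014) showed for the number of mixture components. The work closest to ours in method is that of Franssen and van der Vaart (2022b), who estimate the Pitman–Yor type parameter under a fixed regularly varying distribution; see also Koriyama et al. (2022). We share with these papers the idea of averaging a partition likelihood over the limiting frequencies of small counts. The tail index $1/2$ also appears in Franssen and van der Vaart (2022a), where it decides whether a vanishing bias exceeds $n^{-1/2}$. We know of no previous analysis of the posterior of $S$ under fixed communities.

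In this paper we find the tail index at which the ordination of two replicates breaks down. The error does not vanish with depth, and it occurs at discrete distributions. For two replicates of equal depth, the ordination is asymptotically correct exactly when singletons make up, in the limit, at most half of the observed OTUs. Thus the support theorem and the simulation evidence of Ren et al. (2017) cannot be extended to a guarantee for heavier tails. Our analysis also isolates the term in the likelihood that causes the failure.

Section 2 specifies the priors and the sampling regime. Section 3 gives the limit theorem for the posterior. Section 4 contains the thresholds and a correction, and Section 5 concludes. All proofs are in Appendices S1–S5.

## 2 Probability Model

The number of samples $J\ge2$ is fixed. The table has $I$ nonzero rows $\mathbf n_i=(n_{i,1},\dots,n_{i,J})$, one for each observed OTU $z_i$. We write $r_i=|\mathbf n_i|$ for the row totals, $n^j$ for the depth of sample $j$, and $n=\sum_j n^j$.

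### 2.1 Dependent Dirichlet processes

The reads of sample $j$ are modelled as independent draws from
$$
P^j=\frac{M^j}{M^j(\mathcal Z)},\qquad M^j=\sum_i\sigma_iW_{i,j}\,\delta_{Z_i},\qquad W_{i,j}=(Q_{i,j}^+)^2 .
$$
Here $\mathcal Z$ is the space of OTUs, and the vectors $Q_i$ are independent $N(0,S)$. Rescaling a coordinate of $Q_i$ does not change $P^j$, so we take $S$ to be a correlation matrix. Define
$$
\nu_\varepsilon(d\sigma)=\sigma^{\varepsilon-1}(1-\sigma)^{-1/2-\varepsilon}\,d\sigma,\qquad 0<\sigma<1 .
$$
We consider three specifications.

- **Model A.** The $\sigma_i$ form a Poisson process with intensity $\alpha\nu_0$, where $\alpha>0$ is fixed. The $Z_i$ are independent draws from a nonatomic distribution.
- **Model B.** The sum runs over the $I$ observed OTUs, and the $\sigma_i$ are independent $\mathrm{Beta}(\alpha/I,1/2-\alpha/I)$ variables, with $\alpha$ fixed.
- **Model C.** This is Model A with an independent $\mathrm{Gamma}(a_0,b_0)$ prior on $\alpha$, where $b_0>0$ is the rate.

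Model A is the prior of Ren et al. (2017), and Model B is the truncation used for computation there and in Ren et al. (2020). Model A is closely related to the compound random measures of Griffin and Leisen (2017). We set $\varepsilon=\alpha/I$ in Model B and $\varepsilon=0$ otherwise.

Let $\Pi$ be the prior on $S$. In Section 4 we assume:

> **(F)** The support of $\Pi$ contains $(1-\delta)S_0+\delta\,\mathrm{Id}$ for all $\delta\in(0,1)$ and all correlation matrices $S_0$ of rank at most two.

In Ren et al. (2017), $S$ is the correlation matrix of $Y^\top Y+\mathrm{Id}$, and the $m\times J$ matrix $Y$ has the shrinkage prior of Bhattacharya and Dunson (2011). For finite $m\ge2$ this prior has a positive density, so (F) holds.

### 2.2 Tables with many rare OTUs

A sequence of tables has *profile* $w$ if the following conditions hold as $n\to\infty$.

- **(P1)** $n^j/n\to p_j>0$ for all $j$, $\log n=o(I)$, and $I=o(n)$.
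- **(P2)** The fraction of rows equal to $\mathbf k$ tends to $w_{\mathbf k}$. Here $w$ is a probability distribution on nonzero count vectors, and $w_{e_j+e_{j'}}>0$ for $j\ne j'$, where the $e_j$ are the coordinate vectors.
- **(P3)** $I^{-1}\sum_i\log r_i\to\sum_{\mathbf k}w_{\mathbf k}\log|\mathbf k|<\infty$.

We call the samples *replicates of index* $\beta\in(0,1)$ if $n^j/n\to p_j>0$ and all reads are independent draws from one discrete distribution $F$ whose ranked masses satisfy $F_{(i)}\sim c_Fi^{-1/\beta}$.

Let $R$ have the Sibuya distribution,
$$
\Pr(R>r)=\prod_{i=1}^r(1-\beta/i),\qquad q_r=\Pr(R=r).\tag{1}
$$
Then $q_1=\beta$ and $q_r\asymp r^{-1-\beta}$. Write $\mathrm{Mult}(\mathbf k;u)=|\mathbf k|!\prod_j u_j^{k_j}/k_j!$ and $b_{\mathbf k}=\mathrm{Mult}(\mathbf k;(p_1,\dots,p_J))$. Appendix S1 shows that replicates have, in probability, the profile
$$
w_{\mathbf k}=q_{|\mathbf k|}\,b_{\mathbf k}.\tag{2}
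$$
In particular, $\beta$ is the limiting fraction of observed OTUs with exactly one read in the whole table.

## 3 Posterior Analysis

We use the augmentation of James et al. (2009). Given the random measures and the reads, let the variables $T_jM^j(\mathcal Z)$ be independent $\mathrm{Gamma}(n^j,1)$. The augmented likelihood is
$$
\prod_j\frac{T_j^{n^j-1}e^{-T_jM^j(\mathcal Z)}}{\Gamma(n^j)}\prod_{i=1}^I M^j(\{z_i\})^{n_{i,j}} .
$$
Let $Q\sim N(0,S)$ and $W_j=(Q_j^+)^2$, and let $\mathrm{Poi}(k;v)=v^ke^{-v}/k!$. Define
$$
\lambda_{\mathbf k}(S,T)=2|\mathbf k|\int E\prod_j\mathrm{Poi}(k_j;\sigma T_jW_j)\,\nu_\varepsilon(d\sigma),\qquad
\psi(S,T)=\int E\big(1-e^{-\sigma T\cdot W}\big)\nu_0(d\sigma).
$$
Integrating out the random measures gives the posterior of $(S,T)$, up to a constant:
$$
\omega(S,T)\prod_{i=1}^I\lambda_{\mathbf n_i}(S,T)\;\Pi(dS)\prod_j\frac{dT_j}{T_j}.\tag{3}
$$
In Model B the rows are independent and $\omega=1$. In Model A, the multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4) gives one integral against $\alpha\nu_0$ for each observed OTU, multiplied by the Laplace functional. Hence $\omega=e^{-\alpha\psi}$. In Model C, integrating $\alpha^Ie^{-\alpha\psi}$ against the gamma prior gives $\omega=(b_0+\psi)^{-(I+a_0)}$.

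Given $(S,T)$, the vectors $V_i=(T_jM^j(\{z_i\}))_j$ are independent. The law of $V_i$ is that of $(\sigma T_jW_j)_j$ under the normalized integrand of $\lambda_{\mathbf n_i}$. We always use this version of the posterior and denote it by $\Pi_n$.

For $t\in(0,\infty)^J$, put $U_j=t_jW_j/(t\cdot W)$, with $U=0$ when $W=0$. Define
$$
\Lambda_{\mathbf k}(S,t)=2E\,\mathrm{Mult}(\mathbf k;U),\qquad g(S)=2\Pr(\max_jQ_j>0)\in[1,2].
$$
Both functions are continuous, including at singular $S$. To see this, write $Q=S^{1/2}X$ with $X$ standard normal, and note that almost surely no $Q_j$ vanishes. The limiting log-likelihood per OTU is
$$
\mathcal L(S,t)=\sum_{\mathbf k}w_{\mathbf k}\log\Lambda_{\mathbf k}(S,t)-\kappa\log g(S),\tag{4}
$$
where $\kappa=0$ in Models A and B, and $\kappa=1$ in Model C.

**Proposition 1.** *Consider any of the three models and a sequence of tables with profile $w$. Suppose that the support of $\Pi$ contains a nonsingular matrix. Let $\mathcal L^*$ be the supremum of $\mathcal L(S,t)$ over all such matrices and all $t$.*

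*(i) Let $\mathcal C$ be a closed set of correlation matrices such that $\mathcal L(S,t)<\mathcal L^*$ for all $S\in\mathcal C$ and all $t$. Then $\Pi_n(S\in\mathcal C)\le e^{-cI}$ for some $c>0$ and all large $n$.*

*(ii) For each $j$, the total variation distance between $P^j$ and the empirical distribution of sample $j$ tends to zero in posterior probability.*

Part (i) is in the spirit of Berk (1966), with OTUs in the role of observations. There is one important difference. For each $r\ge1$,
$$
\sum_{|\mathbf k|=r}\Lambda_{\mathbf k}=g(S),
$$
so the $\Lambda_{\mathbf k}$ are not normalized probabilities. The factor $g$ equals one when all samples coincide, and it exceeds one otherwise. With $\alpha$ fixed, the posterior can therefore explain an excess of rare OTUs by separating the samples.

## 4 Ordination of Replicates

We say that replicates *merge* if, for every $\delta>0$,
$$
\Pi_n\Big(\min_{j,j'}S_{j,j'}>1-\delta\Big)\longrightarrow1\quad\text{in probability}.
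$$
They *separate* if, for some $\delta>0$, the same posterior probability tends to zero. In the full principal component configuration of $S$, samples $j$ and $j'$ are at distance $\{2(1-S_{j,j'})\}^{1/2}$. Separation thus means that the posterior rules out all configurations of sufficiently small diameter. Meanwhile, by Proposition 1(ii), every $P^j$ converges to the same distribution $F$.

Let $D_r$ be the Kullback–Leibler divergence of $(b_{\mathbf k})_{|\mathbf k|=r}$ relative to $(\Lambda_{\mathbf k}/g)_{|\mathbf k|=r}$. Set
$$
\phi_r=\sum_{|\mathbf k|=r}b_{\mathbf k}\log\frac{\Lambda_{\mathbf k}}{b_{\mathbf k}}=\log g-D_r,\qquad
\Phi_\beta=\sum_rq_r\phi_r .\tag{5}
$$
By (2), $\mathcal L$ equals $\Phi_\beta-\kappa\log g$ plus a finite constant. The correct configuration, $S=\mathbf 1\mathbf 1^\top$ with $t_j=p_j$, has $\Phi_\beta=0$.

### 4.1 Two replicates

The next proposition is our main result.

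**Proposition 2.** *Consider Model A or B under (F), and two replicates of index $\beta$ with limiting shares $p\le1/2$ and $1-p$. There is a number $\beta_c(p)\in(0,1/2]$, depending only on $p$, such that the replicates merge if $\beta<\beta_c(p)$ and separate if $\beta>\beta_c(p)$. Moreover:*

*(i) $\beta_c(1/2)=1/2$. For $p=1/2$, the replicates also merge at $\beta=1/2$.*

*(ii) $\beta_c(p)\to1/3$ as $p\to0$.*

*(iii) For every $p$ and $\delta>0$ there is $\beta_0<1$ such that, for $\beta_0<\beta<1$, $\Pi_n(S_{1,2}<-1+\delta)\to1$ in probability.*

The two exponents have a simple informal explanation. Opening an angle $\theta$ between the replicates gains about $\theta/\pi$ per OTU through the term $\log g$. The angle is strongly contradicted only by OTUs with at least about $1/(p\theta^2)$ reads, and these form a fraction of order $(p\theta^2)^\beta$. For small $\theta$ the gain wins when $\beta>1/2$. If $p$ is small, the gain saturates near $\theta=p$, where the comparison is between $p$ and $p^{3\beta}$. The proof must also exclude, below the threshold, every macroscopic angle and every value of the latent scales $t$.

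Part (iii) is the most extreme failure that the model allows. Two samples from one community are assigned nearly the correlation that represents communities with no OTU in common.

### 4.2 Several replicates

Further replication does not remove the problem.

**Proposition 3.** *Consider Model A or B under (F), and $J$ replicates of index $\beta$. They separate if $\beta>\beta_c(p)$, where $p\le1/2$ is the total share of some nonempty subset of the samples. In particular, they always separate when $\beta>1/2$. For each $\beta>1/3$ there is $J_0(\beta)$ such that they separate for every fixed $J\ge J_0(\beta)$ and all positive shares.*

### 4.3 Prior on the concentration parameter

In Model C, the excess of rare OTUs is absorbed by $\alpha$, and the term $\log g$ cancels in (4).

**Proposition 4.** *In Model C under (F), replicates merge for every $J\ge2$, every $\beta\in(0,1)$ and all positive shares.*

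**Remark.** Mixing over a concentration parameter can cause inconsistency in other settings (Linero, 2026). For tables with a profile, Proposition 1(ii) shows that Model C does not distort the microbial distributions.

## 5 Conclusion

With a fixed concentration parameter, the Dirichlet marginals of the ordination model have consequences for the geometry that it reports. For two replicates of equal depth, that geometry is asymptotically correct up to tail index $1/2$ and incorrect beyond it. Very unequal depths move the boundary towards $1/3$. Consistent estimation of the microbial distributions gives no protection against this error.

Several questions remain. We have not computed $\beta_c(p)$ for intermediate $p$, and for $J\ge3$ we prove only sufficient conditions for separation in Models A and B. Proposition 4 concerns replicates and does not assert that Model C recovers other configurations. We do not treat generalized gamma marginals. Finally, filtering or aggregating OTUs changes the profile, so our results make no claim about the processed datasets analyzed by Ren et al. (2017).

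# Appendices

The letters $c$ and $C$ denote positive constants that may change between occurrences.

## S1 The profile of replicates

The pooled reads are an independent sample of size $n$ from $F$. We use a theorem of Karlin (1967), reviewed in Gnedin et al. (2007). If $F_{(i)}\sim c_Fi^{-1/\beta}$, then $I/(c_Fn)^\beta\to\Gamma(1-\beta)$, and the fraction of observed OTUs with $r$ reads tends to $q_r$. Both limits hold almost surely, and hence in probability. This gives (P1).

Conditionally on the pooled sample, the sample labels of the reads are a uniform permutation with totals $n^j$. The count vectors of two OTUs with $r$ reads each therefore converge to independent multinomial vectors. Chebyshev's inequality gives (P2), with the limit (2).

For $0<\gamma<\beta$,
$$
E\sum_ir_i^\gamma\le\sum_i\min\{nF_{(i)},(nF_{(i)})^\gamma\}\le Cn^\beta,
$$
as one sees by splitting the sum at $i=n^\beta$. Thus $I^{-1}\sum_ir_i^\gamma$ is bounded in probability. Together with (P2), this gives (P3).

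Every subsequence has a further subsequence along which these countably many limits hold almost surely. The posterior convergence in Proposition 1 therefore holds in probability for replicates.

## S2 Proof of Proposition 1

Put $L=\log(n/I)$, so that $L\to\infty$ and $L=o(I)$. Take $n$ large enough that $\varepsilon\le1/4$. Write $r=|\mathbf k|$ and $N=T\cdot W$. Conditions (P2) and (P3) imply
$$
\sum_i\log r_i\le CI,\qquad \lim_{K\to\infty}\limsup_n\frac1I\sum_{i:r_i>K}(1+\log r_i)=0.\tag{S1}
$$

**Step 1: upper bounds for one OTU.** Factor the Poisson probabilities into a total and a multinomial term. This gives
$$
\lambda_{\mathbf k}=2E[\mathrm{Mult}(\mathbf k;U)h_r(N)],\qquad h_r(x)=E\,\ell(\Gamma_r/x).
$$
Here $U$ is computed with $t=T$, $\Gamma_r$ is a $\mathrm{Gamma}(r,1)$ variable, and $\ell(\sigma)=\sigma^\varepsilon(1-\sigma)^{-1/2-\varepsilon}\mathbb I(\sigma<1)$. Since $\ell(\sigma)\le(1-\sigma)^{-3/4}$, for every $\delta\in(0,1)$,
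$$
h_r(x)\le(1-\delta)^{-3/4}+\frac{4r}{\delta}\sup_{v\ge\delta x}\mathrm{Poi}(r;v).
$$
Also, $\Pr(0<N\le x)\le\sum_j\Pr(0<Q_j\le\sqrt{x/T_j})$. Hence, for fixed $\mathbf k$, uniformly in $S$ and $\varepsilon$,
$$
\lambda_{\mathbf k}(S,T)\le\Lambda_{\mathbf k}(S,T)+o(1)\quad\text{as }\min_jT_j\to\infty.\tag{S2}
$$

The substitution $1/\sigma=1+u$ shows that, when $\sigma$ is integrated against $\nu_\varepsilon$, the variable $x=\sigma W_j$ has density
$$
\frac{\Gamma(1/2-\varepsilon)}{2^{1+\varepsilon}\sqrt\pi}\,x^{\varepsilon-1}e^{-x/2},\qquad x>0.\tag{S3}
$$
Keeping only the $j$th Poisson factor, for any $j$ with $k_j\ge1$, gives
$$
\lambda_{\mathbf k}\le3r\,(1+1/(2T_j))^{-k_j}(1+2T_j)^{-\varepsilon}.
$$
In particular, $\lambda_{\mathbf k}\le3r$. Taking a geometric mean over $j$,
$$
\lambda_{\mathbf k}\le3r\prod_j\Big[(1+1/(2T_j))^{-k_j}(1+2T_j)^{-\varepsilon\mathbb I(k_j>0)}\Big]^{1/J}.\tag{S4}
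$$
Formula (S3) also gives $\psi\ge\frac12\log(1+2T_j)$ for every $j$.

**Step 2: lower bounds for one OTU.** Let $\mathcal N$ be a compact set of nonsingular correlation matrices, and let $\mathcal M\subset(0,\infty)^J$ be compact. Take $S\in\mathcal N$ and $T=\tau t$, with $t\in\mathcal M$ and $\tau=Le^L$. Note that $\varepsilon\log\tau\to0$ and
$$
h_r(x)\ge E[(\Gamma_r/x)^\varepsilon;\ \Gamma_r<x].
$$
For fixed $\mathbf k$, it follows that $\lambda_{\mathbf k}\ge\Lambda_{\mathbf k}-o(1)$ uniformly on these sets.

For general $\mathbf k$, restrict the expectation to the event that all $Q_j>0$ and $2(r+\tau)\le N\le4(r+\tau)$. On this event,
$$
h_r(N)\ge\Pr(r/2\le\Gamma_r<2r)(16\tau)^{-\varepsilon}\ge c.
$$
The vector $(\sqrt{t_j}Q_j)_j$ ranges over the positive part of a shell with squared radii $2(1+r/\tau)$ and $4(1+r/\tau)$. Its density there is at least $ce^{-Cr/\tau}$. A uniform direction makes $U$ a Dirichlet$(1/2,\dots,1/2)$ vector, whose density is bounded below. Finally, $\int\mathrm{Mult}(\mathbf k;u)\,du=r!/(r+J-1)!$ over the simplex. Therefore
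$$
\lambda_{\mathbf k}\ge cr^{-J}e^{-Cr/\tau},\qquad\Lambda_{\mathbf k}\ge cr^{-J},\tag{S5}
$$
where the second bound follows in the same way from a fixed shell. By dominated convergence, $\mathcal L$ is finite and continuous wherever $S$ is nonsingular.

**Step 3: the factor $\omega$.** We have $\int(1-e^{-\sigma x})\nu_0(d\sigma)=\log(1+x)+O(1)$, uniformly in $x\ge0$. When $W\ne0$, the sum $\sum_jW_j$ lies between $\min_jQ_j^2$ and $\sum_jQ_j^2$. Thus, uniformly in $S$ and in $T\in[1,\infty)^J$,
$$
\tfrac12g\log\min_jT_j-C\le\psi\le\tfrac12g\log\max_jT_j+C.
$$
Define
$$
\omega_n=(L/2)^{-\kappa I},\qquad\mathcal T=\{T:\ e^L/L\le T_j\le\exp(I^{2J})\text{ for all }j\}.
$$
In all three models,
$$
\omega\le\omega_ng^{-\kappa I}e^{o(I)}\ \text{ on }\mathcal T,\qquad
\omega\ge\omega_ng^{-\kappa I}e^{-o(I)}\ \text{ on }\tau\mathcal M.\tag{S6}
$$

**Step 4: the normalizing constant.** Let $A_n$ be the total mass of (3), and fix $\delta>0$. By continuity, we can choose $\mathcal N$ with $\Pi(\mathcal N)>0$ and $\mathcal M$ with nonempty interior so that $\mathcal L\ge\mathcal L^*-\delta$ on $\mathcal N\times\mathcal M$.

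Integrate (3) over $\mathcal N\times\tau\mathcal M$. For rows with $r_i\le K$, use (P2) and the bound for fixed $\mathbf k$ in Step 2. For the remaining rows, use (S1), (S5) and $\sum_ir_i/\tau=I/L$. Letting $n\to\infty$, then $K\to\infty$, and then $\delta\to0$, we obtain
$$
A_n\ge\omega_n\exp\{I(\mathcal L^*-o(1))\}.\tag{S7}
$$

**Step 5: extreme values of $T$.** By (P2), each sample contains a positive limiting fraction of the observed OTUs. By (S1) and (S4), the density in (3) is at most
$$
e^{CI}\prod_j(1+1/(2T_j))^{-n^j/J}\zeta(T_j).
$$
Here $\zeta(x)=(1+2x)^{-c}$ in Models A and B, and $\zeta(x)=\{b_0+\frac12\log(1+2x)\}^{-(I+a_0)/J}$ in Model C.

Consider the integral of one factor against $dx/x$. For $x<x_0=e^L/L$,
$$
(1+1/(2x))^{-n^j/J}\le2x\,e^{-cn/x_0}=2x\,e^{-cIL},
$$
so this range contributes at most $e^{CI-cIL}$. The range $x>\exp(I^{2J})$ contributes at most $e^{CI}I^{-2I}$. The whole integral is at most $e^{CI}$.

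The mass of (3) outside $\mathcal T$ is thus at most $e^{CI}(e^{-cIL}+I^{-2I})$. Since $\omega_n\ge L^{-I}$ and $L\le I$, (S7) gives $\Pi_n(T\notin\mathcal T)\le e^{-I}$ for large $n$.

**Step 6: proof of (i).** The continuous functions
$$
\mathcal L_K=\log3+\sum_{|\mathbf k|\le K}w_{\mathbf k}\log\frac{\Lambda_{\mathbf k}+1/K}{3}-\kappa\log g
$$
decrease to $\mathcal L$. We claim that $\sup_{S\in\mathcal C,\,t}\mathcal L_K<\mathcal L^*$ for some $K$.

Otherwise, there are $S_K\in\mathcal C$ and $t_K$ with $\mathcal L_K(S_K,t_K)\ge\mathcal L^*-1/K$. Normalize $t_K$ to have sum one, and pass to a subsequence converging to $(S,t)$. For every $\delta>0$, uniformly in $S$,
$$
E[U_jU_{j'}]\le\Pr(0<Q_{j'}\le\delta)+\frac{t_j}{t_{j'}\delta^2}.
$$
If the limit $t$ had a zero coordinate, some $\Lambda_{e_j+e_{j'}}$ would therefore tend to zero. By (P2), $\mathcal L_K(S_K,t_K)$ would tend to $-\infty$, which is impossible. So $t$ is positive. Continuity and monotonicity now give $\mathcal L(S,t)\ge\mathcal L^*$, a contradiction.

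Choose $\delta>0$ so that the supremum is at most $\mathcal L^*-3\delta$ for all large $K$. By (S1), (S2) and $\lambda_{\mathbf k}\le3r$, for a sufficiently large fixed $K$ and all large $n$,
$$
\frac1I\sum_i\log\lambda_{\mathbf n_i}-\kappa\log g\le\mathcal L_K+\delta\qquad\text{on }\mathcal C\times\mathcal T.
$$
The volume of $\mathcal T$ under $\prod_jdT_j/T_j$ is at most $I^{2J^2}$. Combining these bounds with (S6), (S7) and Step 5 proves (i).

**Step 7: proof of (ii).** Put $d(k,v)=k\log(k/v)-k+v$. Then $\mathrm{Poi}(k;v)\le e^{-d(k,v)}$ and $d(k,v)\ge(\sqrt k-\sqrt v)^2$. Let
$$
\Delta=\sum_{i,j}\big(\sqrt{n_{i,j}}-\sqrt{V_{i,j}}\big)^2 .
$$
Insert $e^{\Delta/2}$ into the integrals defining (3). In the integral for row $i$, keep one coordinate $j$ with $n_{i,j}\ge1$, and set $u=V_{i,j}/n_{i,j}$. The integrand is at most $(ue^{1-u})^{1/2}$. By (S3), the integrating measure is at most $C\,du/u$. The modified factor $\lambda_{\mathbf n_i}$ is therefore at most $Cr_i$.

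By (S1), (S6) and (S7), the posterior expectation of $e^{\Delta/2}\mathbb I(T\in\mathcal T)$ is at most $e^{CI}$. Hence $\Delta=O(I)=o(n)$ with posterior probability tending to one.

Finally, $G_j=T_jM^j(\mathcal Z)$ is $\mathrm{Gamma}(n^j,1)$ under the posterior, and $P^j(\{z_i\})=V_{i,j}/G_j$. By the Cauchy–Schwarz inequality, the Hellinger affinity between $P^j$ and the empirical distribution satisfies
$$
\frac{\sum_i\sqrt{n_{i,j}V_{i,j}}}{\sqrt{n^jG_j}}\ge\Big(1-\sqrt{\Delta/n^j}\Big)\sqrt{n^j/G_j}\longrightarrow1 .
$$
This proves (ii). ∎

## S3 Bounds for two replicates

Let $S_{1,2}=\cos\theta$ with $0<\theta<\pi$, and let sample 1 have share $p\le1/2$. Write $\Lambda_{r,k}$ and $b_{r,k}$ for $\mathbf k=(k,r-k)$. Let $H(p)$ denote the binary entropy, in nats.

Each of the events $\{Q_1>0\ge Q_2\}$ and $\{Q_2>0\ge Q_1\}$ has probability $\theta/(2\pi)$, and $g=1+\theta/\pi$. The ratio $Q_1/Q_2$ is Cauchy with location $\cos\theta$ and scale $\sin\theta$. Consequently, on $\{Q_1,Q_2>0\}$ the variable $\xi=\log(W_1/W_2)$ has subprobability density $f/2$, where
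$$
f(\xi)=\frac{\sin\theta}{4\pi\{\cosh(\xi/2)-\cos\theta\}}\le\min\Big\{\frac{\cot(\theta/2)}{4\pi},\ \frac{2\theta}{\pi\xi^2}\Big\},\qquad\int f=1-\frac\theta\pi.\tag{S8}
$$
In particular, $\int\min(1,|\xi|)f(\xi)\,d\xi=O(\theta\log(1/\theta))$ as $\theta\to0$.

**Lemma S1.** *The following statements hold for every $t$.*

*(a) The sequence $\phi_r$ is nonincreasing, and $\phi_1\le\min\{\theta,H(p)\}$.*

*(b) For $0<k<r$,*
$$
\Lambda_{r,k}\le\frac{\cot(\theta/2)}{4\pi}\,\frac{r}{k(r-k)}.
$$

*(c) There is an absolute constant $C_1\ge16\pi^2$ such that $\phi_r\le-1$ whenever $rp\theta^2>C_1$.*

*Proof.* Deleting a uniformly chosen read maps both distributions defining $D_{r+1}$ to those defining $D_r$. Data processing gives $D_r\le D_{r+1}$. Moreover, $\phi_1\le\log g\le\theta$. Since $\Lambda_{e_j}=2EU_j\le1$, we also have $\phi_1\le H(p)$. This proves (a).

For (b), only the event $\{Q_1,Q_2>0\}$ contributes. On it, $\log(U_1/U_2)$ is a translate of $\xi$. Apply the first bound in (S8) and the identity
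$$
\int_0^1\binom rk u^{k-1}(1-u)^{r-k-1}\,du=\frac r{k(r-k)}.
$$

For (c), suppose $rp\ge16$, and let $B=\{k:|k-rp|\le2\sqrt{rp}\}$. Its binomial probability is at least $3/4$. It contains at most $5\sqrt{rp}$ integers, each with $k\ge rp/2$ and $r-k\ge r/4$. By (b), its total $\Lambda$-mass satisfies $\Lambda(B)\le7/(\theta\sqrt{rp})$. When $\Lambda(B)\le1$, the log-sum inequality on $B$ and its complement gives
$$
\phi_r\le\tfrac34\log\Lambda(B)+2\log2.
$$
A sufficiently large $C_1$ makes this at most $-1$. ∎

For the lower bounds we take $t=(p,1-p)$. The contribution of $\{Q_1,Q_2>0\}$ to $\Lambda_{r,k}/b_{r,k}$ is then
$$
\rho_{r,k}=\int e^{k\xi}(1-p+pe^\xi)^{-r}f(\xi)\,d\xi.
$$

**Lemma S2.** *There is an absolute constant $C$ such that, for $\theta\le1/4$ and $0\le k\le r$,*
$$
\log\rho_{r,k}\ge-C\log\big(1+\theta\max\{1,\sqrt{rp}\}\big).
$$
*The same lower bound therefore holds for $\phi_r$ at $t=(p,1-p)$.*

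*Proof.* Let $\delta=\min\{1,(rp)^{-1/2}\}$ and $\mu=\int_{-\delta}^\delta f$. Restrict the integral to $[-\delta,\delta]$ and apply Jensen's inequality. Since $f$ is even, $\log(1+x)\le x$, and $\cosh\xi-1\le\xi^2$ on this interval,
$$
\log\rho_{r,k}\ge\log\mu-\frac{rp}{\mu}\int_{-\delta}^\delta\xi^2f(\xi)\,d\xi.
$$

Suppose first that $\delta\ge4\theta$. Then (S8) gives $1-\mu\le2\theta/\delta\le1/2$ and $\int_{-\delta}^\delta\xi^2f\le4\theta\delta/\pi$. Since $rp\le\delta^{-2}$, the right side is at least $-7\theta/\delta$.

If instead $\delta<4\theta$, then $f\ge c/\theta$ on $[-\delta,\delta]$. The right side is then at least $\log(c\delta/\theta)-1$. In both cases it is at least $-C\log(1+\theta/\delta)$. ∎

## S4 Proof of Proposition 2

**Step 1: the critical index.** Under (F), every $\theta\in(0,\pi)$ is in the support of the prior. Let $\Phi^*$ be the supremum of $\Phi_\beta$ over these angles and all $t$. Lemma S2 and dominated convergence, as $\theta\to0$, give $\Phi^*\ge0$. At $\theta=\pi$ we have $\Lambda_{2,1}=0$, so $\Phi_\beta=-\infty$.

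For $0<\theta<\pi$,
$$
\Phi_\beta=\phi_1-\sum_{r\ge1}(\phi_r-\phi_{r+1})\Pr(R>r).\tag{S9}
$$
The differences are nonnegative by Lemma S1(a), and $\Pr(R>r)$ is strictly decreasing in $\beta$ by (1). Hence $\Phi_\beta$ is nondecreasing in $\beta$. Define
$$
\beta_c(p)=\sup\{\beta:\ \Phi_\beta\le0\text{ for all }\theta\in(0,\pi)\text{ and all }t\}.
$$
Step 4 will show that this set is nonempty.

If $\beta>\beta_c$, then $\Phi^*>0$. Since $\Phi_\beta\le\log g\le\theta/\pi$, Proposition 1 excludes a neighborhood of $\theta=0$. The replicates separate.

If $\beta<\beta_c$, choose $\beta'\in(\beta,\beta_c)$, so that $\Phi_\beta\le\Phi_{\beta'}\le0$. Equality $\Phi_\beta=0$ at some $\theta\in(0,\pi)$ would, by (S9), force every $\phi_r$ to vanish. This contradicts Lemma S1(c). Thus $\Phi_\beta<0$ whenever $\theta>0$, and Proposition 1 shows that the replicates merge.

**Step 2: $\beta_c(p)\le1/2$.** Fix $p$ and $\beta>1/2$. Take $t=(p,1-p)$ and let $\theta\to0$. For fixed $r$, (S8) gives
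$$
\Lambda_{r,k}/g-b_{r,k}=O(\theta\log(1/\theta)).
$$
Bounding the Kullback–Leibler divergence by the chi-square divergence gives $D_r=o(\theta)$. Hence $\phi_r/\theta\to1/\pi$.

Lemma S2 gives $\phi_r/\theta\ge-C\sqrt r$, and $\sum_rq_r\sqrt r<\infty$. Fatou's lemma now yields $\liminf\Phi_\beta/\theta\ge1/\pi>0$.

**Step 3: equal depths.** Let $p=\beta=1/2$. We show that $\Phi_\beta<0$ for every $\theta\in(0,\pi)$ and every $t$. Together with Steps 1 and 2, this proves (i).

Put $y=\pi g\tan(\theta/2)$ and $z=(2k-r)/r$. Lemma S1(b) gives $g/\Lambda_{r,k}\ge yr(1-z^2)$ for $0<k<r$. For $k\in\{0,r\}$ we use $g/\Lambda_{r,k}\ge1$.

Under the binomial law, $Ez^2=1/r$ and $Ez^4=(3r-2)/r^3$. For $0<k<r$ we have $1-z^2\ge4(r-1)/r^2$. The inequality $-\log(1-x)\le x+x^2/\{2(1-x)\}$ therefore gives, for $r\ge2$,
$$
E[-\log(1-z^2);\,0<k<r]\le\frac1r+\frac{3r-2}{8r(r-1)}\le\frac3{2r}.
$$
The binomial entropy is at most $\frac12\log\{2\pi e(r/4+1/12)\}$. This follows by adding an independent uniform variable and comparing with a Gaussian of the same variance. Consequently,
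$$
D_r\ge(1-2^{1-r})\log(yr)-\tfrac12\log\{2\pi e(r/4+1/12)\}-\frac3{2r}.
$$

We claim that, for $r\ge4$,
$$
(1-2^{1-r})\log\Big(r\sqrt{\tfrac5{r-3}}\Big)\ge\tfrac12\log\{2\pi e(r/4+1/12)\}+\frac3{2r}.\tag{S10}
$$
The first four cases are checked directly.

| $r$ | 4 | 5 | 6 | 7 |
|---|---|---|---|---|
| Left side exceeds | 1.91 | 1.93 | 1.98 | 2.02 |
| Right side is below | 1.84 | 1.87 | 1.90 | 1.94 |

For $r\ge8$, the left side is at least $\frac12\log(5r)+\frac3{2r}-2^{1-r}\log r$. The difference between the two sides is therefore at least
$$
\tfrac12\log\frac{10}{\pi e}-\frac1{6r}-2^{1-r}\log r>0.078-0.021-0.017>0.
$$

Since $D_r\ge0$, (S10) implies
$$
D_r\ge\frac7{16}\log^+\frac{y^2(r-3)}5,\qquad r\ge4.
$$
For $\beta=1/2$ and integer $r$, Wallis' inequality gives $\Pr(R>r)=\binom{2r}r4^{-r}\ge\{\pi(r+1/2)\}^{-1/2}$. The last bound then holds for real arguments as well. Hence
$$
\sum_rq_rD_r\ge\frac7{16}\int_{5/y^2}^\infty\frac{\Pr(R>u+3)}u\,du
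\ge\frac7{16\sqrt\pi}\int_{5/y^2}^\infty\frac{du}{u\sqrt{u+7/2}}
=\frac{7\,\operatorname{arcsinh}(y\sqrt{0.7})}{8\sqrt{7\pi/2}}.
$$
The coefficient $7/(8\sqrt{7\pi/2})$ exceeds $1/4$. Also, $y\ge\pi^2g(g-1)/2$ and $\sqrt{0.7}\,\pi^2/2>4$. Therefore
$$
\sum_rq_rD_r>\tfrac14\operatorname{arcsinh}\{4g(g-1)\}.
$$

Finally,
$$
\sinh(4\log g)=g(g-1)\cdot\tfrac12\sum_{i=-5}^2g^i\le4g(g-1),\qquad1\le g\le2,
$$
because the convex function $\frac12\sum_{i=-5}^2g^i$ takes the values $4$ and $255/64$ at the endpoints. We conclude that $\sum_rq_rD_r>\log g$. By (5), $\Phi_{1/2}<0$.

**Step 4: lower bounds on $\beta_c$.** For $\beta\le1/2$ and $v\ge1$, (1) and the inequality $\log(1-x)\ge-x-x^2$ on $[0,1/2]$ give $\Pr(R>v)\ge(e^2v)^{-\beta}$. By Lemma S1,
$$
\Phi_\beta\le\min\{\theta,H(p)\}-\Pr\Big(R>\frac{C_1}{p\theta^2}\Big)
\le\theta^{2\beta}\Big[H(p)^{1-2\beta}-\Big(\frac p{e^2C_1}\Big)^\beta\Big].
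$$
For fixed $p$, the bracket is negative when $\beta$ is small, because $H(p)<1$. Thus $\beta_c(p)>0$.

For fixed $\beta<1/3$, the bracket is negative when $p$ is small, because $H(p)\sim p\log(1/p)$ and $1-2\beta>\beta$. Thus $\liminf_{p\to0}\beta_c(p)\ge1/3$.

**Step 5: the matching upper bound.** Fix $\beta\in(1/3,1/2)$. Take $t=(p,1-p)$ and $\theta=p$, and let $p\to0$. By Lemma S2,
$$
\sum_{r>1/p}q_r\phi_r\ge-C\int_0^\infty u^{-1-\beta}\log\big(1+\sqrt{up^3}\big)\,du=-C'p^{3\beta}=o(p).
$$
For $r\le1/p$, the same lemma gives $\phi_r/p\ge-C$.

Now fix $r$. The outcomes $k\ge1$ have total binomial probability at most $rp$. By Lemma S2, their contribution to $\phi_r$ is at least $-Crp^2$. For $k=0$,
$$
\frac{\Lambda_{r,0}}{b_{r,0}}=2E\big[(1-p+pW_1/W_2)^{-r};\,Q_2>0\big]
\ge1-\int_0^\infty\min\{1,rp(e^\xi-1)\}f(\xi)\,d\xi.
$$
The integral over $(0,1)$ is $O(p^2\log(1/p))$. The integral over $(1,\infty)$ is $o(p)$, by (S8) and dominated convergence. Hence $\liminf\phi_r/p\ge0$.

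For $r=1$, the event $\{Q_1>0\ge Q_2\}$ adds a further term:
$$
\frac{\Lambda_{1,1}}{p}=\frac\theta{\pi p}+\rho_{1,1}\ge\frac1\pi+1-o(1).
$$
Thus $\liminf\phi_1/p\ge\log(1+1/\pi)$. Fatou's lemma gives
$$
\liminf_{p\to0}\Phi_\beta/p\ge\beta\log(1+1/\pi)>0.
$$
Hence $\limsup_{p\to0}\beta_c(p)\le1/3$, which completes the proof of (ii).

**Step 6: antipodal positions.** We have
$$
\phi_1=H(p)+p\log\Lambda_{e_1}+(1-p)\log\Lambda_{e_2},
$$
where $\theta/\pi\le\Lambda_{e_j}\le1$ and $\Lambda_{e_1}+\Lambda_{e_2}=g$. Fix $\theta_0<\pi$. For all $\theta\le\theta_0$ and all $t$,
$$
\Phi_\beta\le\phi_1\le H(p)+p\log\frac{1+\theta_0/\pi}2<H(p).
$$
On the other hand, $\phi_1\ge H(p)+\log(\theta/\pi)$. Choose $\theta_1<\pi$ for which this lower bound exceeds the preceding upper bound, and fix any $t$.

At $(\theta_1,t)$, the series (S9) converges for every $\beta$, because $S$ is nonsingular. Each $\Pr(R>r)$ decreases to zero as $\beta\uparrow1$, so $\Phi_\beta\uparrow\phi_1$. For $\beta$ close enough to one, Proposition 1 therefore excludes $\{\theta\le\theta_0\}$. This proves (iii). ∎

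## S5 Proofs of Propositions 3 and 4

We first approximate singular configurations from within the support of the prior.

**Lemma S3.** *Let $S_0$ be a correlation matrix and $S_\delta=(1-\delta)S_0+\delta\,\mathrm{Id}$. Suppose that $x^*=(\sqrt{p_j/t_j})_j$ lies in the range of $S_0$. Then $\Phi_\beta(S_\delta,t)\to\Phi_\beta(S_0,t)$ as $\delta\to0$.*

*Proof.* Write $Q=\sqrt{1-\delta}\,Q^0+\sqrt\delta\,X$, where $Q^0\sim N(0,S_0)$ and $X\sim N(0,\mathrm{Id})$ are independent. For a sufficiently small constant $c_0$, consider the event
$$
\|Q^0-x^*\|\le c_0/r,\qquad\|X\|\le c_0/r.
$$
Its probability is at least $cr^{-2J}$. On this event, $U_j\ge p_j(1-1/(2r))$ for all $j$ and all $\delta\in[0,1/2]$. It follows that $\Lambda_{\mathbf k}/b_{\mathbf k}\ge cr^{-2J}$ whenever $|\mathbf k|=r$. Thus $-C\log(1+r)\le\phi_r\le\log2$, uniformly in $\delta$. Continuity of $\Lambda_{\mathbf k}$ and dominated convergence finish the proof. ∎

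*Proof of Proposition 3.* Let $\mathcal A$ be a subset of samples with total share $p$, and suppose $\beta>\beta_c(p)$. Choose $\theta\in(0,\pi)$ and $(t_1',t_2')$ at which the two-sample function $\Phi_\beta$ is positive.

Let $S_0$ have entries one within $\mathcal A$ and within its complement, and entries $\cos\theta$ between them. Put $t_j=t_1'p_j/p$ on $\mathcal A$ and $t_j=t_2'p_j/(1-p)$ on its complement. Then $\Lambda_{\mathbf k}/b_{\mathbf k}=2E\prod_j(U_j/p_j)^{k_j}$ equals the two-sample ratio at the pooled counts. Hence $\Phi_\beta(S_0,t)>0$.

The vector $x^*$ is constant on each of the two groups, so it lies in the range of $S_0$. By Lemma S3 and (F), some nonsingular matrix in the support of $\Pi$ has $\Phi_\beta>0$. Since $\Phi_\beta\le\log g$, and $g$ is continuous with $g(\mathbf 1\mathbf 1^\top)=1$, Proposition 1 excludes a neighborhood of $\mathbf 1\mathbf 1^\top$.

The last two assertions follow by taking $\mathcal A$ to consist of a sample with the smallest share. That share is at most $1/J$, and Proposition 2 applies. ∎

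*Proof of Proposition 4.* In Model C, $\mathcal L$ equals $-\sum_rq_rD_r$ plus a constant. This sum vanishes at $S_0=\mathbf 1\mathbf 1^\top$ with $t_j=p_j$. By Lemma S3, (F) and the continuity of $g$, its supremum over nonsingular matrices in the support is zero.

Suppose it vanishes at some $(S,t)$. Then $D_1=D_2=0$. Conditionally on $W\ne0$, this gives $EU_j=p_j$ and $EU_j^2=p_j^2$, so $U_j=p_j$ almost surely. All the $Q_j$ then have the same sign almost surely, which forces $S=\mathbf 1\mathbf 1^\top$. Proposition 1 therefore excludes every closed set that omits this matrix. ∎
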